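# Weight Normalization Finds Minimum Norm ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent is often said to prefer neural networks of small norm. For ReLU networks with the square loss this is false in general, and it has been proved only for special data such as orthogonal inputs. We show that it becomes true under weight normalization (WN), for wide two-layer networks and every data set without parallel inputs. Gradient descent with standard WN, a constant stepsize and small initial magnitudes converges to an interpolant whose norm is within a factor $1+\varepsilon$ of the *global* minimum over networks of all widths. The number of steps is polynomial, and so is the width when the input dimension is fixed. If the overall scale of the network is also a parameter and is trained slowly, small initialization is unnecessary. With a decaying learning rate for this scale, the gradient flow of a finite network reaches the global minimum norm *exactly*. No penalty, noise or genericity assumption is used.

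## 1 Introduction

An overparametrized network can fit its training data in many ways, and the optimizer decides which fit is returned. A long-standing hypothesis is that gradient methods return a fit of small weight norm [Neyshabur et al., 2014]. For two-layer ReLU networks this would explain a great deal, since the norm controls generalization regardless of the width [Bach, 2017].

Weight normalization [Salimans and Kingma, 2016] trains the length and the direction of a weight vector as separate parameters. Wu et al. [2020] discovered that it strengthens the bias toward small norm in linear least squares. With a constant ratio between the two learning rates, their flow ends near the minimum norm solution even when started far from the origin. With a two-stage schedule, it ends exactly there. They were motivated by ReLU networks, which cannot be started at the origin. Chou et al. [2024] extended the effect to diagonal linear networks. They asked whether it extends to ReLU networks, and whether a time-dependent ratio can do better than a constant one.

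For ReLU networks there is a new obstacle: without normalization, the minimum norm hypothesis fails even for small initialization. Gradient flow can converge to an interpolant of non-minimal norm [Chistikov et al., 2023]. It can also fail to fit three points at any width [Boursier and Flammarion, 2025]. In these examples, neurons of negligible size rotate as fast as large ones. They collapse onto a few directions early in training, and the directions needed later are lost.

WN removes this obstacle. A normalized neuron rotates at a speed proportional to its contribution to the output. Unused neurons therefore stay where they are, and a wide network keeps candidates available in every direction.

**Our Contributions.** We determine the implicit regularization of WN in wide two-layer ReLU networks with the square loss.

In continuous time, we train an overall scale along with the normalized neurons, starting from any norm below the optimal one. A small constant learning rate for the scale gives geometric convergence to an interpolant of nearly minimal norm (Theorem 2.5, Part I). A decaying rate gives the exact global minimum at finite width (Part II). Exactness requires the network to learn new directions, and the constant rate need not achieve it (Proposition 2.6). This answers both questions of Chou et al. for this architecture.

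In discrete time, we analyze standard WN with one constant stepsize for all parameters (Theorem 3.1). We bound the width, the stepsize, the number of steps and the excess norm explicitly. The theorem covers the data and initializations for which the unnormalized network is known to fail.

To our knowledge, these are the first guarantees that unregularized gradient descent or gradient flow reaches globally minimal, or nearly minimal, norm in ReLU regression on general data.

### 1.1 Setup

We write $\|\cdot\|$ for the Euclidean norm and $B(z,\rho)$ for a closed ball. Let $A\in\mathbb R^{n\times d}$ have rows $x_1,\dots,x_n$, where $n\ge2$, and let $y\in\mathbb R^n$ be the labels.

**Assumption 1.1 (Data).** The data are scaled so that $\|A\|_{\rm op}\le1$ and $\|y\|=1$. No two inputs are parallel:
$$\Delta:=\min_{i\ne l}\operatorname{dist}(x_l,\mathbb Rx_i)>0 .$$

Any distinct inputs are non-parallel once a constant coordinate is appended for the bias. Put $Q=27n^2/\Delta^2$. With $\sigma(\cdot)=\max\{\cdot,0\}$, define for $z\in\mathbb R^d$ and $v\in\mathbb R^n$
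$$\phi(z)=\sigma(Az),\qquad h_v(z)=\langle v,\phi(z)\rangle,\qquad \xi_v(z)=\sum_iv_i\,\sigma'(x_i^\top z)\,x_i .$$
Each occurrence of $\sigma'(0)$ may take any value in $[0,1]$. The function $h_v$ is $\|v\|$-Lipschitz, $\|\xi_v(z)\|\le\|v\|$, and $h_v(z)=\langle\xi_v(z),z\rangle$.

By the *norm* of a network we mean half the sum of its squared weights. By homogeneity, the least norm of a two-layer network of any width with outputs $f\in\mathbb R^n$ is
$$R(f)=\min\Big\{\sum_l|b_l| : \sum_lb_l\phi(z_l)=f,\ \|z_l\|=1\Big\}.$$
This is the norm dual to $\|v\|_*=\max_{\|u\|=1}|h_v(u)|$. Lemma A.1 and duality give
$$\|v\|/Q\le\|v\|_*\le\|v\|,\qquad \|f\|\le R(f)\le Q\|f\|. \tag{1}$$
Our target is the minimum norm of an interpolant, $R^*=R(y)\in[1,Q]$.

**Weight normalization (WN).** A network of width $M$ has output weights $a_j$, gains $g_j$ and directions $u_j=w_j/\|w_j\|$. Its outputs and its norm are
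$$f=\sum_{j=1}^Ma_jg_j\phi(u_j),\qquad S=\tfrac12(\|a\|^2+\|g\|^2). \tag{2}$$
The residual is $r=y-f$ and the loss is $\frac12\|r\|^2$. Let $\Pi_j=I-u_ju_j^\top$. Gradient descent on the loss reads as follows.

> **Algorithm 1 (WN).** Given a stepsize $\eta$, at each step update all parameters simultaneously:
> $$a_j\leftarrow a_j+\eta g_jh_r(u_j),\qquad g_j\leftarrow g_j+\eta a_jh_r(u_j),\qquad w_j\leftarrow w_j+\eta\frac{a_jg_j}{\|w_j\|}\Pi_j\xi_r(u_j).$$

**WN with an overall scale.** We can also normalize the vector $(a,g)$ and make the norm of the network a parameter $\gamma$:
$$f=\gamma\hat f,\qquad \hat f=\frac1S\sum_{j=1}^Ma_jg_j\phi(u_j). \tag{3}$$
This combines the two normalizations, by columns and by total norm, that Wu et al. [2020] test separately in their matrix sensing experiments.

**Initialization.** The $w_j(0)$ are uniform on the unit sphere, $g_j(0)=\alpha>0$, and $a_j(0)=\alpha\zeta_j$. The $\zeta_j$ have a common symmetric law on $[-1,1]$, and all draws are independent. Examples are zero output weights ($\zeta_j=0$) and balanced layers ($\zeta_j=\pm1$). In model (3) we choose $\alpha$ so that $S=1$. The quantities $g_j\pm a_j$ never change sign in our results, so $g_j>0$ and the gain may be placed inside the activation.

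**Masses.** For $k=(j,s)$ with $s\in\{\pm1\}$, define
$$m_k=\tfrac14(g_j+sa_j)^2,\qquad \pi_k=m_k(0),\qquad h_k=s\,h_r(u_j).$$
Then $a_jg_j=m_{j,+}-m_{j,-}$ and $S=\sum_km_k$. A mass that starts at zero stays at zero, and we omit it when taking logarithms.

## 2 Continuous Time Analysis

This section concerns model (3). The proofs are in Appendix B.

**Condition 2.1 (Stepsizes).** The parameters $(a,g,w)$ follow the negative gradient of the loss at rate $1$, and $\gamma$ follows it at rate $c_t>0$.

A *WN flow* is an absolutely continuous curve that satisfies these equations at almost every time, for some values of $\sigma'(0)$. Such curves exist for all time. They need not be unique, and our results hold for all of them.

**Lemma 2.2 (Dynamics).** *Along a WN flow, $S=1$ and $\|w_j\|=1$. With $\bar h=\langle r,\hat f\rangle=\sum_km_kh_k$,*
$$\dot m_k=2\gamma(h_k-\bar h)m_k,\qquad \dot u_j=\gamma a_jg_j\Pi_j\xi_r(u_j),\qquad \dot\gamma=c_t\bar h. \tag{4}$$
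*Moreover,*
$$-\frac12\frac d{dt}\|r\|^2\ge c_t\bar h^2+\gamma^2G^2,\qquad G^2:=\sum_km_k(h_k-\bar h)^2+\sum_j(a_jg_j)^2\|\Pi_j\xi_r(u_j)\|^2. \tag{5}$$
*By time $t$, at most $t\|r_0\|^2/(2\rho^2)$ directions have traveled a distance greater than $\rho$.*

The last bound does not grow with the width. This is how WN preserves the diversity of the neurons. Integrating (4) gives a counterpart of the invariant of Wu et al.

**Lemma 2.3 (Invariant).** *If $c_t\equiv c$, then*
$$m_k(t)=\pi_k\exp\Big(2\int_0^t\gamma h_k-\frac{\gamma_t^2-\gamma_0^2}{c}\Big).$$

As the scale grows, the influence of the initialization is thus damped exponentially in $1/c$. This will bring the network close to the optimum. To reach the optimum exactly, we use an inequality that holds in a neighborhood whose size does not depend on the width.

**Lemma 2.4 (Near-optimal networks).** *There is $\varepsilon_0\in(0,1)$, depending only on the data, such that every network with $S=1$ and $\|\hat f-y/R^*\|\le\varepsilon_0$ satisfies*
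$$\langle r,y/R^*\rangle\le|\bar h|+2MG/\varepsilon_0 .$$

**Theorem 2.5 (WN flow solution).** *Let Assumption 1.1 hold, and fix any initial norm $\gamma_0\in(0,R^*)$. For each schedule below there is $M_0$ such that, for every width $M\ge M_0$, the conclusion holds for every WN flow with probability at least $1-e^{-\sqrt M}$ over the initialization.*

**Part I.** *Let $\varepsilon\in(0,1]$ and, for a suitable absolute constant $C$,*
$$c_t\equiv c\le\frac{\varepsilon\min\{\gamma_0^2,\ R^{*2}-\gamma_0^2\}}{C\,d\log(Q/\varepsilon)}.$$
*Then the loss tends to zero geometrically, the parameters converge, and $R^*\le\gamma_\infty\le(1+\varepsilon)R^*$.*

**Part II.** *Let*
$$c_t=\frac{c}{(t+e)\log(t+e)},\qquad 0<c\le c_0,$$
*where $c_0>0$ depends only on the data and $\gamma_0$. Then $\gamma_t<R^*$ for all $t$, and*
$$r_t\to0,\qquad\gamma_t\to R^* .$$
*Hence every limit point of the flow is an interpolating network of globally minimum norm.*

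Since $R^*\ge1$, any $\gamma_0\in(0,1)$ is allowed, and the algorithm does not need to know $R^*$. The restriction $\gamma_0<R^*$ also appears in linear least squares, where it is the condition $g_0<g^*$ of Wu et al.

Part II cannot be explained by selection among fixed random features.

**Proposition 2.6 (The directions must be learned).** *There is a finite set $U$ of unit vectors that contains the direction of every nonzero neuron of every minimum norm interpolant. Consequently:*

*(a) Almost surely, no network built from the initial directions is a minimum norm interpolant.*

*(b) In Part I of Theorem 2.5, if $\zeta_j=\pm1$ and $\varepsilon$ is small enough, then $\gamma_\infty>R^*$.*

## 3 Discrete Time Analysis

We now turn to Algorithm 1 for the standard model (2). There is no overall scale and no schedule. The damping in Lemma 2.3 is replaced by a small value of $\beta=M\alpha^2$, which bounds the initial norm. The vectors $w_j$ still start with unit length.

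**Theorem 3.1 (Convergence and norm).** *There is an absolute constant $C$ for which the following holds under Assumption 1.1. Suppose that*
$$\beta\le e^{-2},\qquad P\ge\max\{C,\,d,\,Q,\,\log(1/\beta)\},\qquad M\ge P^{6d+22},\qquad 0<\eta\le P^{-10}.$$
*Then, with probability at least $1-e^{-P}$:*

*(a) The loss never increases, $\|r_t\|\le P^4/(\eta t)$, and the parameters converge to an interpolating network.*

*(b) With $\varepsilon=14\,d\log P/\log(1/\beta)$, we have $S_t\le(1+\varepsilon)\max\{1,R(f_t)\}$ for all $t$. In particular,*
$$R^*\le S_\infty\le(1+\varepsilon)R^* .$$

For a prescribed accuracy $\varepsilon$, take $\log(1/\beta)=P=\max\{C,Q,(d/\varepsilon)^2\}$ and $\eta=P^{-10}$. The residual is then at most $\delta$ after $P^{14}/\delta$ steps.

The initialization does not need to be tuned. Fix the data and any exponent $b>1/2$, and let $\alpha=M^{-b}$. For large $M$ the theorem applies with $P=(2b-1)\log M$ and gives
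$$S_\infty/R^*=1+O(\log\log M/\log M).$$
Thus every power-law scaling below the mean-field scaling $\alpha=M^{-1/2}$ leads to the minimum norm as the width grows.

The proof is in Appendix C. The difficulty is to control the dynamics for infinite time. The kernel of $(a,g)$ may have eigenvalues of order $\beta$, and $\beta$ may be smaller than any power of $1/M$. An additive bound on the effect of the direction updates is then too weak, particularly because steps across ReLU kinks need not decrease the loss. We prove instead that this effect is small *relative to the kernel, in every direction* (Lemmas C.1 and C.3). We then show that such relative errors keep $\eta\sum_t\|r_t\|$ polynomial in $P$ (Lemma C.4).

**A Concrete Example.** Boursier and Flammarion [2025, Section 4] exhibit a family of data sets with inputs near $(-1,1)$, $(0,1)$, $(1,1)$ and labels near $1,0,1$. For all sufficiently small $\beta$, with a threshold independent of $M$, unnormalized gradient flow converges to a point of positive loss. Their initializations include ours with $\zeta_j=\pm1$. Scaling their data to meet Assumption 1.1 only rescales time and $\beta$ in their flow. So take $\alpha=1/M$ with $M$ large. From the same initial network, the unnormalized flow fails to fit the three points, while Algorithm 1 fits them with norm $(1+o(1))R^*$.

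## 4 Discussion

**Limitations.** The width in Theorem 3.1 is exponential in $d$. Some such cost is to be expected, since the closely related problem with weight decay is NP-hard to approximate [Wang and Pilanci, 2023]. The threshold $M_0$ in Theorem 2.5 is finite but very large, and we do not quantify it. The exact result is for the flow, and its schedule is too slow to be practical. It identifies the limit points but does not prove that there is only one. All our results concern two layers and full-batch training.

**Related Work.**

*Implicit regularization in ReLU regression.* Vardi and Shamir [2021] showed that in general no nontrivial function of the weights describes the bias of unnormalized gradient flow, beyond balancedness. Boursier et al. [2022] proved a minimum norm bias for orthogonal inputs and small initialization. Town et al. [2026] study orthogonal inputs at smaller widths, and Lai et al. [2026] study high-dimensional random inputs. The global results of Chizat and Bach [2018, 2020] concern infinite width and assume that the flow converges. The second identifies the bias for classification losses, where the weights diverge.

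*Normalization methods.* Dukler et al. [2020] proved convergence of ReLU networks with WN in the kernel regime. Morwani and Ramaswamy [2022] treat smooth homogeneous classifiers, and Wei et al. [2025] treat matrix sensing under restricted isometry. Vega et al. [2026] describe normalized linear models as time-warped mirror flows.

*Techniques.* The masses $(g\pm a)^2$ and the entropy argument for small $\ell_1$ norm come from diagonal linear networks [Woodworth et al., 2020]. With frozen directions, Part I of Theorem 2.5 is essentially the mechanism of Chou et al. [2024]. Part II combines a mirror descent phase with a local phase, as does Chizat [2022]. That work uses an explicit penalty, smooth features, a non-degenerate minimizer and a separate small stepsize for the positions. Lemma 2.4 is a quantitative form of an observation of Wang et al. [2022], namely that stationary ReLU networks solve a convex problem restricted to their activation patterns.

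## Broader Impact

This is a theoretical study of a widely used training technique. It shows that a change of parametrization can determine which predictor is learned, and we see no direct risks arising from it.

## References

J.-P. Aubin and A. Cellina. *Differential Inclusions*. Springer, 1984.

F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

T. Bang. A solution of the "plank problem". *Proc. Amer. Math. Soc.*, 2:990–993, 1951.

E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. *JMLR*, 2025. arXiv:2401.10791.

E. Boursier, L. Pillaud-Vivien, and N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. *NeurIPS*, 2022.

D. Chistikov, M. Englert, and R. Lazić. Learning a neuron by a shallow ReLU network: Dynamics and implicit bias for correlated inputs. *NeurIPS*, 2023.

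L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. *Mathematical Programming*, 2022. arXiv:1907.10300.

L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.

L. Chizat and F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. *COLT*, 2020.

H.-H. Chou, H. Rauhut, and R. Ward. Robust implicit regularization via weight normalization. *Information and Inference*, 2024. arXiv:2305.05448.

Y. Dukler, Q. Gu, and G. Montúfar. Optimization theory for ReLU neural networks trained with normalization layers. *ICML*, 2020.

K.-W. Lai, G. Wang, M. Tao, and V. Muthukumar. How does the ReLU activation affect the implicit bias of gradient descent on high-dimensional neural network regression? arXiv:2603.04895, 2026.

D. Morwani and H. G. Ramaswamy. Inductive bias of gradient descent for weight normalized smooth homogeneous neural nets. *ALT*, 2022.

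B. Neyshabur, R. Tomioka, and N. Srebro. In search of the real inductive bias: On the role of implicit regularization in deep learning. arXiv:1412.6614, 2014.

T. Salimans and D. P. Kingma. Weight normalization: A simple reparameterization to accelerate training of deep neural networks. *NeurIPS*, 2016.

J. Town, E. Boursier, B. Lewis, M. Englert, and R. Lazić. Mildly overparameterized ReLU networks on orthogonal data: Incremental learning and implicit bias. arXiv:2605.27097, 2026.

G. Vardi and O. Shamir. Implicit regularization in ReLU networks with the square loss. *COLT*, 2021.

C. Vega, C. Molinari, L. Rosasco, and S. Villa. Optimization by reparametrization: Time-warped mirror flows with singular geometry. arXiv:2610.07040, 2026.

Y. Wang, J. Lacotte, and M. Pilanci. The hidden convex optimization landscape of regularized two-layer ReLU networks. *ICLR*, 2022. arXiv:2006.05900.

Y. Wang and M. Pilanci. Polynomial-time solutions for ReLU network training: A complexity classification via Max-Cut and zonotopes. arXiv preprint, 2023.

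Y. Wei, L. Zhang, B. Li, and N. He. On the benefits of weight normalization for overparameterized matrix sensing. arXiv:2510.01175, 2025.

B. Woodworth, S. Gunasekar, J. D. Lee, E. Moroshko, P. Savarese, I. Golan, D. Soudry, and N. Srebro. Kernel and rich regimes in overparametrized models. *COLT*, 2020.

X. Wu, E. Dobriban, T. Ren, S. Wu, Z. Li, S. Gunasekar, R. Ward, and Q. Liu. Implicit regularization and convergence for weight normalization. *NeurIPS*, 2020. arXiv:1911.07956.

## A Two Preliminary Lemmas

We use the plank theorem [Bang, 1951]: if finitely many slabs cover a ball, then the sum of their widths is at least its diameter.

**Lemma A.1 (Inverse inequality).** *For all $v\in\mathbb R^n$, $z\in\mathbb R^d$ and $\rho>0$,*
$$\|\xi_v(z)\|\le\frac Q\rho\max_{B(z,\rho)}|h_v|,\qquad\text{and}\qquad\|v\|\le Q\|v\|_* .$$

*Proof.* Note that $\Delta\le\|x_i\|\le1$. Let $H$ be the maximum in the statement, and put
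$$e_i=x_i/\|x_i\|,\qquad I=\{i:|e_i^\top z|\le\rho/3\},\qquad\tau=\rho\Delta/(3n).$$

Fix $i\in I$. Inside the hyperplane $x_i^\perp$, consider the ball of radius $\rho/3$ around the projection of $z$. For $l\ne i$, the condition $|x_l^\top z'|\le\tau$ defines a slab in this hyperplane of width at most $2\tau/\Delta$. These widths sum to less than $2\rho/3$. Hence some point $z'$ of the ball has $|x_l^\top z'|>\tau$ for all $l\ne i$.

The segment between $z'\pm\tau e_i$ lies in $B(z,\rho)$, and every term of $h_v$ except the $i$th is affine on it. Thus
$$|v_i|\,\|x_i\|\,\tau=|h_v(z'+\tau e_i)+h_v(z'-\tau e_i)-2h_v(z')|\le4H. \tag{6}$$
It follows that $L:=\sum_{i\in I}|v_i|\|x_i\|\le12n^2H/(\rho\Delta)$.

The terms with $i\notin I$ form a linear function on $B(z,\rho/3)$. Its oscillation there is at most $2H+2\rho L/3$, so its gradient has norm at most $3H/\rho+L$. Therefore $\|\xi_v(z)\|\le3H/\rho+2L\le QH/\rho$.

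For the second claim, take $z=0$ and $\rho=1$. Every index lies in $I$, and (6) gives $|v_i|\le12n\|v\|_*/\Delta^2$. ∎

For $\rho\in(0,1]$, put $\theta(\rho)=\frac14(\rho/5)^d$. Let $\mathcal E(\rho)$ be the event that, for every unit vector $u$ and sign $s$, at least $\theta(\rho)M$ indices $j$ satisfy
$$\|u_j(0)-u\|\le\rho\qquad\text{and}\qquad\pi_{j,s}\ge\alpha^2/4 .$$

**Lemma A.2 (Covering).** *The event $\mathcal E(\rho)$ fails with probability at most $\theta(\rho)^{-1}e^{-\theta(\rho)M/4}$.*

*Proof.* Write $\theta=\theta(\rho)$. The sphere has a $\rho/2$-net of size at most $(5/\rho)^d=1/(4\theta)$. So every cap of radius $\rho/2$ has measure at least $4\theta$. Fix a net point and a sign $s$. A given neuron lies in the cap and has $s\zeta_j\ge0$ with probability at least $2\theta$. By Chernoff's bound, fewer than $\theta M$ neurons do so with probability at most $e^{-\theta M/4}$. A union bound finishes the proof. ∎

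## B Proofs for Section 2

Throughout, $1/M\le\alpha^2\le2/M$, $\pi_k\le\alpha^2$, $R(\hat f)\le1$, and $\|r_0\|\le1+\gamma_0\le2R^*$.

### B.1 Proof of Lemmas 2.2 and 2.3

The loss is invariant under rescaling $(a,g)$ or any $w_j$. The corresponding velocities are therefore orthogonal to these vectors, and their lengths are conserved. At $S=1$,
$$\dot a_j=\gamma\big(g_jh_r(u_j)-\bar ha_j\big),\qquad\dot g_j=\gamma\big(a_jh_r(u_j)-\bar hg_j\big).$$
This gives the equation for $m_k$ in (4). The other two equations follow directly from (3).

An absolutely continuous function has derivative zero almost everywhere on its zero set. So the chain rule for $\sigma(x_i^\top u_j)$ holds almost everywhere, whatever the value of $\sigma'(0)$. Hence
$$-\frac12\frac d{dt}\|r\|^2=c_t\bar h^2+\|\dot a\|^2+\|\dot g\|^2+\sum_j\|\dot u_j\|^2 .$$
Since $\|\dot a\|^2+\|\dot g\|^2=2\gamma^2\sum_km_k(h_k-\bar h)^2$, we obtain (5). By Cauchy–Schwarz, $\sum_j(\int_0^t\|\dot u_j\|)^2\le t\|r_0\|^2/2$, which proves the last claim of Lemma 2.2.

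The set of admissible velocities is compact, convex and upper semicontinuous in the parameters, so local solutions exist [Aubin and Cellina, 1984, Chapter 2]. They extend to all times because $|\dot\gamma|\le c_t\|r_0\|$ and the other parameters stay on spheres.

Lemma 2.3 follows from (4), since $2\gamma\bar h=\frac d{dt}\gamma^2/c$. ∎

### B.2 Proof of Lemma 2.4

For a pattern $p\in\{-1,0,1\}^n$, define the closed cone
$$C_p=\{z:\operatorname{sign}(x_i^\top z)\in\{0,p_i\}\text{ for all }i\}.$$
For a set $\mathcal T$ of patterns, let $\mathcal B_{\mathcal T}$ be the convex hull of $0$ and all $\pm\phi(z)$ with $\|z\|\le1$ and $z\in\bigcup_{p\in\mathcal T}C_p$. These are finitely many compact sets. Choose $\varepsilon_0\in(0,1)$ so that $2\varepsilon_0$ is smaller than every nonzero distance from $y/R^*$ to one of them.

Call neuron $j$ *heavy* if $|a_jg_j|\ge\varepsilon_0/M$. Let $\mathcal T$ consist of the patterns $\operatorname{sign}(Au_j)$ of the heavy neurons. Deleting the other neurons changes $\hat f$ by at most $\varepsilon_0$. The result lies in $\mathcal B_{\mathcal T}$, because $\sum_j|a_jg_j|\le1$. So $y/R^*$ is within $2\varepsilon_0$ of $\mathcal B_{\mathcal T}$, and hence belongs to it.

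If $p=\operatorname{sign}(Au_j)$ and $z\in C_p$, then $h_r(z)=\langle\xi_r(u_j),z\rangle$ for any values of $\sigma'(0)$. Therefore
$$\langle r,y/R^*\rangle\le\max_{j\text{ heavy}}\|\xi_r(u_j)\|\le\max_{j\text{ heavy}}\big(|h_r(u_j)|+\|\Pi_j\xi_r(u_j)\|\big).$$
A heavy neuron has a mass $m_k\ge\varepsilon_0/M$. The definition of $G$ then gives $|h_r(u_j)|\le|\bar h|+G\sqrt{M/\varepsilon_0}$ and $\|\Pi_j\xi_r(u_j)\|\le GM/\varepsilon_0$. ∎

### B.3 Proof of Theorem 2.5, Part I

Let $\rho=\varepsilon/(8Q)$ and $B=1+\log(4/\theta(\rho))$. We work on $\mathcal E(\rho)$, which has the required probability for large $M$. For a suitable $C$, the hypothesis implies
$$c\le\varepsilon\min\{\gamma_0^2,R^{*2}-\gamma_0^2\}/(10B).$$
Define
$$\nu_t=2\int_0^t\gamma r,\qquad\ell_t=2\int_0^t|\gamma|\,\|r\|,\qquad\Lambda_t=(\gamma_t^2-\gamma_0^2)/c .$$
Fix $\bar\ell>0$, to be chosen independently of $M$, and consider the times at which $\ell_t\le\bar\ell$.

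**The directions move little.** By (4), $m_k\le2e^{2\bar\ell}/M$. Each direction has therefore traveled at most $\bar\ell e^{2\bar\ell}/M$, which is less than $\min\{\rho,1/\bar\ell\}$ for large $M$. Lemma 2.3 then gives
$$\big|\log(m_k/\pi_k)-s\,h_{\nu_t}(u_j(t))+\Lambda_t\big|\le1 . \tag{7}$$

**The scale is bounded.** Take a unit vector $u$ and a sign $s$ with $sh_{\nu_t}(u)=\|\nu_t\|_*$. The neurons supplied by $\mathcal E(\rho)$ are still within $2\rho$ of $u$, and their masses sum to at most $1$. Since $2\rho\|\nu_t\|\le\frac\varepsilon4\|\nu_t\|_*$, inequality (7) yields
$$(1-\varepsilon/4)\|\nu_t\|_*\le\Lambda_t+B. \tag{8}$$
In particular $\Lambda_t\ge-B$, so $\gamma_t\ge\gamma_0/2$ by continuity.

Both $m$ and $\pi$ are probability vectors, so $\sum_km_k\log(m_k/\pi_k)\ge0$. Averaging (7) with weights $m_k$ gives $\langle\nu_t,\hat f_t\rangle\ge\Lambda_t-1$. Hence
$$\gamma_t(\Lambda_t-1)\le\langle\nu_t,y-r_t\rangle\le(R^*+Q\|r_t\|)\,\|\nu_t\|_* .$$
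If $\gamma_t\ge R^*$, then $\Lambda_t\ge10B/\varepsilon$, and so $(\Lambda_t+B)/(\Lambda_t-1)\le1+\varepsilon/4$. Combining this with (8), we obtain
$$\gamma_t\le(1+\varepsilon)(R^*+Q\|r_t\|). \tag{9}$$
This bound is trivial if $\gamma_t<R^*$.

**The loss decays geometrically.** By (8) and (9), the quantities $\gamma_t$, $\Lambda_t$ and $\|\nu_t\|$ are bounded independently of $M$ and $\bar\ell$. By (7), $m_k\ge\pi_k/C'$ for a constant $C'$ with the same independence.

Within distance $2\rho$ of a maximizer of $|h_r|$ on the sphere, we have $|h_r|\ge\|r\|/(2Q)$. The event $\mathcal E(\rho)$ therefore gives
$$\sum_km_kh_k^2\ge\frac{\theta(\rho)}{16C'Q^2}\|r\|^2 .$$
The right side of the inequality in (5) is at least $\min\{c,\gamma_0^2/4\}\sum_km_kh_k^2$. Thus $\|r_t\|\le2R^*e^{-\lambda t}$, with $\lambda>0$ independent of $M$ and $\bar\ell$.

It follows that $\ell_t$ is at most a constant $\ell^*$ independent of $M$ and $\bar\ell$. Choose $\bar\ell=2\ell^*$. By continuity, all the estimates hold for all time. Every parameter has speed $O(\|r_t\|)$, so the parameters converge. The limit interpolates, so $\gamma_\infty\ge R^*$, and (9) gives the upper bound. ∎

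### B.4 Proof of Theorem 2.5, Part II

The main task is to show that the scale never overshoots $R^*$. Up to time $\sqrt M$ we use the neurons that have barely moved. After time $M^3$ we use Lemma 2.4. The schedule makes the change of scale between these two times small.

Write $L(t)=\log(t+e)$, and set
$$\delta_t=1-\gamma_t/R^*,\qquad K=4R^*/\delta_0>4,\qquad\underline\gamma=(1-\delta_0)/4,\qquad\kappa=Kc .$$
Let $T\in(0,\infty]$ be the first time at which $\|r_t\|=K\delta_t$ or $\gamma_t=\underline\gamma$. Up to time $T$ we have $0\le\delta_t\le1$ and $|\dot\delta_t|\le c_t\|r_t\|\le Kc_t\delta_t$. Hence
$$\Big(\frac{L(t')}{L(t)}\Big)^{\kappa}\le\frac{\delta_t}{\delta_{t'}}\le\Big(\frac{L(t)}{L(t')}\Big)^{\kappa}\qquad(t'\le t\le T). \tag{10}$$
We take $\kappa\le1/4$, so that $\delta_t^2\ge\delta_0^2/\sqrt{L(t)}$.

Define $J=2\gamma\langle r,\,y/R^*-\hat f\rangle$. Since $y=r+\gamma\hat f$ and $\|y\|=1$,
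$$J=2\langle r,r-\delta y\rangle\ge\|r\|^2-\delta^2,\qquad J=2\gamma\big(\|r\|^2/R^*-\delta\bar h\big). \tag{11}$$

We work on the intersection of the events $\mathcal E(\rho)$ over all powers of two $\rho\in[1/(2\log M),1]$. By Lemma A.2, it has probability at least $1-e^{-\sqrt M}$ for large $M$.

**Step 1: an averaged bound.** We claim that, for a constant $C_1$ depending only on $d$ and $R^*$,
$$\frac1t\int_0^tJ\le\frac{C_1}{L(t)}\qquad\text{for }1\le t\le\min\{T,\sqrt M\}. \tag{12}$$

Choose a power of two $\rho\in[1/(2L(t)),1/L(t)]$. By Lemma 2.2, at most $2R^{*2}\sqrt M/\rho^2$ directions have traveled more than $\rho$. For large $M$ this is less than $\theta(\rho)M/2$.

Fix a unit vector $u$ and a sign $s$. At least $\theta(\rho)M/2$ neurons with $\pi_{j,s}\ge1/(4M)$ have stayed within $2\rho$ of $u$. Their masses sum to at most $1$. Using (4), $|\gamma|\le R^*$ and $\|r\|\le2R^*$, we get
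$$\int_0^t2\gamma\big(sh_r(u)-\bar h\big)\le\log\frac8{\theta(\rho)}+8R^{*2}\rho t .$$
The vector $y/R^*$ is a convex combination of vectors $s\phi(u)$. Averaging the last inequality with the same weights proves (12).

**Step 2: $T>M^3$.** Choose $b\in(1,2)$ with $b^2\delta_0\le1-2\underline\gamma$. Next choose $t_0\ge1$ such that
$$t^{-1/2}+C_1/L(t)\le(b^2-b)\,\delta_0^2/\sqrt{L(t)}\qquad\text{for all }t\ge t_0 .$$
Finally, choose $c_0$ so that $c\le c_0$ implies $\kappa\le1/4$ and $\max\{6,L(t_0)\}^\kappa\le b$. These choices depend only on the data and $\gamma_0$. Assume $\sqrt M\ge t_0$, and let $t\le T$.

- If $t\le t_0$, then (10) gives $\delta_0/b\le\delta_t\le b\delta_0$. Hence $\|r_t\|\le2R^*<K\delta_t$.

- If $t_0\le t\le\sqrt M$, then (10) gives $\delta_{t'}^2\le4^\kappa\delta_t^2\le b\delta_t^2$ for $\sqrt t\le t'\le t$. Since $\|r\|$ is nonincreasing, (11) and (12) give
$$\|r_t\|^2\le\frac1t\int_0^t(\delta^2+J)\le b\delta_t^2+t^{-1/2}+\frac{C_1}{L(t)}\le b^2\delta_t^2 .$$

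- If $\sqrt M\le t\le M^3$, then $L(t)\le6L(\sqrt M)$. Hence $\|r_t\|\le\|r_{\sqrt M}\|\le b\delta_{\sqrt M}\le b^2\delta_t$.

In all three cases $\|r_t\|<K\delta_t$.

The second stopping condition is never met. For $t\le\min\{t_0,T\}$ we have $\gamma_t\ge1-b\delta_0\ge2\underline\gamma$. For $t_0\le t\le T$ we have
$$\gamma_t\ge\|f_t\|\ge1-\|r_{t_0}\|\ge1-b^2\delta_0\ge2\underline\gamma .$$
Thus $T>M^3$, and if $T$ is finite then $\|r_T\|=K\delta_T>0$.

**Step 3: the flow enters the range of Lemma 2.4.** Let $\varepsilon_1=\varepsilon_0/(Q+1)$, and suppose that $\|r_{\sqrt M}\|>\varepsilon_1$. The second identity in (11) gives
$$J\ge2\underline\gamma\varepsilon_1^2/R^*-2R^*|\bar h|\qquad\text{on }[0,\sqrt M].$$
By (12) and Cauchy–Schwarz, there are $t_1,b_1>0$, independent of $M$, such that $\int_0^t\bar h^2\ge b_1(t-t_1)_+$ for all $t\le\sqrt M$. Since $c_t$ is decreasing, (5) and integration by parts give
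$$2R^{*2}\ge\int_0^{\sqrt M}c_t\bar h^2\,dt\ge b_1\int_{t_1}^{\sqrt M}c_t\,dt .$$
This is false for large $M$, because $\int_0^\infty c_t\,dt=\infty$. So $\|r_t\|\le\varepsilon_1$ for all $t\ge\sqrt M$.

By (1), for $t\le T$,
$$R^*\le\gamma_t+Q\|r_t\|. \tag{13}$$
Thus $\delta_t\le Q\|r_t\|$. For $\sqrt M\le t\le T$ it follows that
$$\|\hat f-y/R^*\|=\|\delta\hat f-r/R^*\|\le(Q+1)\|r\|\le\varepsilon_0,$$
and Lemma 2.4 applies.

**Step 4: $T=\infty$.** Suppose that $T$ is finite. On a short interval ending at $T$, we have $t\ge M^3$ and $\|r\|\ge2\delta$. We show that $\|r\|-K\delta$ is nonincreasing there, which contradicts the definition of $T$.

At times when $\bar h\le0$, both $\|r\|$ and $-\delta$ have nonpositive derivative. At times when $\bar h>0$, Lemma 2.4 and (11) give
$$\|r\|^2/2\le J\le4\gamma MG/\varepsilon_0 .$$
Using (5), $Kc_t\le1/(tL(t))$ and $\|r\|^2\ge\delta^2\ge\delta_0^2/L(t)$, we obtain
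$$\frac d{dt}\big(\|r\|-K\delta\big)\le\|r\|\Big(Kc_t-\frac{\varepsilon_0^2\|r\|^2}{64M^2}\Big)\le\frac{\|r\|}{L(t)}\Big(\frac1{M^3}-\frac{\varepsilon_0^2\delta_0^2}{64M^2}\Big).$$
The right side is negative for large $M$. Hence $T=\infty$, and $\underline\gamma<\gamma_t<R^*$ for all $t$.

**Step 5: convergence.** For $t\ge\sqrt M$, Lemma 2.4 gives
$$\|r\|^2=\langle r,y\rangle-\gamma\bar h\le2R^*|\bar h|+2R^*MG/\varepsilon_0 .$$
By (5), $\frac d{dt}\|r\|^2\le-c_t\|r\|^4/C_2$ for some $C_2$ independent of $t$. Since $\int_0^\infty c_t\,dt=\infty$, we conclude that $r_t\to0$. Then (13) and $\gamma_t<R^*$ give $\gamma_t\to R^*$. ∎

### B.5 Proof of Proposition 2.6

By duality, there is $v$ with $\|v\|_*=1$ and $\langle v,y\rangle=R^*$. Every direction used by an optimal representation of $y$ lies in
$$U=\{u:\|u\|=1,\ |h_v(u)|=1\}.$$
Suppose that two distinct points $u,u'\in U$ have the same activation pattern and the same value of $h_v$. Then $|h_v(u+u')|=2>\|u+u'\|$, contradicting $\|v\|_*=1$. So $U$ is finite. Assumption 1.1 forces $d\ge2$, and (a) follows.

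For (b), the proof of Part I shows that the limiting directions are $2\rho$-dense in the sphere, and that $m_k\ge\pi_k/C'$. When $\zeta_j=\pm1$, each neuron has exactly one nonzero mass, so every limiting neuron is nonzero. If $\varepsilon$, and hence $\rho$, is small enough, then these directions cannot all lie in $U$. ∎

## C Proofs for Section 3

In this appendix $O(\cdot)$ hides absolute constants, and we use $P\ge C$ to absorb such constants. We work on $\mathcal E(P^{-5})$. Since $\theta(P^{-5})\ge P^{-6d}$, this event supplies at least
$$N:=MP^{-6d}\ge P^{22}$$
neurons for each direction and sign. By Lemma A.2, it fails with probability at most $e^{-P}$.

Write $u_j^0=u_j(0)$. We compare Algorithm 1 with a model whose directions are frozen. For $\nu\in\mathbb R^n$ and $k=(j,s)$, define
$$\mu_k(\nu)=\pi_ke^{sh_\nu(u_j^0)},\qquad Z(\nu)=\sum_k\mu_k(\nu),\qquad\langle v,v'\rangle_\nu=\sum_k\mu_k(\nu)\,h_v(u_j^0)\,h_{v'}(u_j^0).$$
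The function $Z$ is convex, and $\langle\cdot,\cdot\rangle_\nu$ is its Hessian form. We write $\|v\|_\nu^2=\langle v,v\rangle_\nu$. The neurons near a maximizer of $|h_\nu|$ give
$$Z(\nu)\ge\tfrac14\beta P^{-6d}\exp\big(\|\nu\|_*-P^{-5}\|\nu\|\big). \tag{14}$$

For a unit vector $u$, let
$$\omega_\nu(u)=\alpha e^{|h_\nu(u)|/2},\qquad L_v(u)=\sup\{\|\xi_v(z)\|:z\in B(u,P^{-3})\}.$$
The supremum includes all values of $\sigma'(0)$. Then $\mu_k(\nu)\le\omega_\nu(u_j^0)^2$, and $h_v$ is $L_v(u)$-Lipschitz on $B(u,P^{-3})$.

### C.1 Technical Lemmas for Theorem 3.1

**Lemma C.1 (Each neuron has little influence).** *If $\|\nu\|\le P^3$, then for all $v$ and all unit vectors $u$,*
$$\omega_\nu(u)^2\le8P^{-22}Z(\nu),\qquad\omega_\nu(u)L_v(u)\le P^{-6}\|v\|_\nu,\qquad\|v\|_\nu^2\ge\lambda\|v\|^2,$$
*where $\lambda=\beta P^{-6d-3}$.*

*Proof.* Write $\omega=\omega_\nu$. Take $s$ with $sh_\nu(u)=|h_\nu(u)|$. At least $N$ neurons within $P^{-5}$ of $u$ have $\mu_{j,s}(\nu)\ge\omega(u)^2/8$. This proves the first bound.

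Let $W=\max_{\|u\|=1}\omega(u)|h_v(u)|$. If $z\in B(u,2P^{-3})$, then $z/\|z\|$ is within $4P^{-3}$ of $u$. Since $\log\omega$ is $P^3/2$-Lipschitz,
$$|h_v(z)|\le(1+2P^{-3})e^2W/\omega(u)\le8W/\omega(u).$$
Lemma A.1 with radius $P^{-3}$ now gives $\omega(u)L_v(u)\le8P^4W$.

Let $u^*$ attain $W$. The last bound shows that $|h_v|\ge W/(2\omega(u^*))$ within distance $P^{-5}$ of $u^*$. Summing over the neurons found above for $u=u^*$ gives
$$\|v\|_\nu^2\ge NW^2/32 .$$
The second bound follows from $N\ge P^{22}$. The third follows from $W\ge\alpha\|v\|/P$ and $N\alpha^2=\beta P^{-6d}$. ∎

Along Algorithm 1, define
$$\nu_t=2\eta\sum_{t'<t}r_{t'},\qquad\ell_t=\eta\sum_{t'<t}\|r_{t'}\|,\qquad\tau_j(t)=\eta\sum_{t'<t}|a_j(t')g_j(t')|\,\|r_{t'}\| .$$
A superscript $+$ denotes the next iterate. The updates give
$$m_k^+=(1+\eta h_k)^2m_k,\qquad\|u_j^+-u_j\|\le\eta|a_jg_j|\,\|\xi_r(u_j)\|. \tag{15}$$
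For the inequality, note that each update of $w_j$ is orthogonal to $w_j$, so $\|w_j\|\ge1$, and that normalization is $1$-Lipschitz outside the open unit ball. In particular, $\|u_j(t)-u_j^0\|\le\tau_j(t)$.

We will prove the following statement by induction on $T$:
$$(\mathrm H_T)\qquad\ell_T\le P^5,\quad\text{and}\quad\|r_t\|\le2\ \text{ for all }t\le T .$$
It holds for $T=0$, because $\|f_0\|\le S_0\le\beta$.

**Lemma C.2 (Approximate invariant).** *Under $(\mathrm H_T)$, for all $t\le T$,*
$$\tau_j(t)\le P^{-10},\qquad\Big|\log\frac{m_k(t)}{\mu_k(\nu_t)}\Big|\le P^{-4},\qquad S_t\le P^6,\qquad\|\nu_t\|\le P^3 .$$

*Proof.* Suppose that the four bounds hold before time $t$. At those times $Z\le2P^6$, so Lemma C.1 gives $|a_jg_j|\le\max_sm_{j,s}\le32P^{-16}$. Hence $\tau_j(t)\le32P^{-11}\le P^{-10}$.

By (15) and the bound $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$, the logarithm in the statement has absolute value at most
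$$2\eta^2\sum_{t'<t}\|r_{t'}\|^2+2\ell_t\tau_j(t)\le6P^{-5}\le P^{-4}.$$

Each earlier step increases $S$ by $2\eta\langle r,f\rangle+\eta^2\sum_km_kh_k^2\le7\eta\|r\|$, because $\|f\|\le3$. So $S_t\le1+7P^5\le P^6$.

Finally, $Z(\nu_t)\le2P^6$. By (1) and (14), $\|\nu_t\|\le2P\log(8P^{6d+6}/\beta)\le P^3$. ∎

**Lemma C.3 (One step).** *Assume $(\mathrm H_T)$, let $t\le T$, and write $\nu=\nu_t$ and $r=r_t$. For every $v$, each of*
$$\langle v,f_{t+1}-f_t\rangle\qquad\text{and}\qquad\langle v,\nabla Z(\nu_{t+1})-\nabla Z(\nu_t)\rangle$$
*equals $2\eta\langle v,r\rangle_\nu+O(P^{-4})\,\eta\|v\|_\nu\|r\|_\nu$. Consequently,*
$$\|r_{t+1}\|^2\le\|r_t\|^2-2\eta\|r_t\|_{\nu_t}^2,\qquad\|r_{t+1}-r_t\|\le\|r_t\|/2. \tag{16}$$

*Proof.* The second quantity is
$$\sum_k\mu_k(\nu)\,sh_v(u_j^0)\big(e^{2\eta sh_r(u_j^0)}-1\big).$$
Its estimate follows from $e^x-1=x(1+O(x))$ and Cauchy–Schwarz.

By (15), the first quantity is
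$$2\eta\sum_km_k\Big(1+\frac{\eta h_k}2\Big)h_v(u_j)h_r(u_j)+\sum_ja_j^+g_j^+\big(h_v(u_j^+)-h_v(u_j)\big). \tag{17}$$
The weights in the first sum are $\mu_k(\nu)(1+O(P^{-4}))$. Lemma C.2 gives $\sum_j\tau_j\le P^6\ell_t\le P^{11}$, and hence $\sum_j\tau_j^2\le P$. By Lemma C.1,
$$\sum_k\mu_k(\nu)\big(h_v(u_j)-h_v(u_j^0)\big)^2\le2\sum_j\tau_j^2\,\omega_\nu(u_j^0)^2L_v(u_j^0)^2\le2P^{-11}\|v\|_\nu^2 .$$
The same holds with $r$ in place of $v$. By Cauchy–Schwarz, the first term of (17) has the claimed form.

For the second term, both $u_j$ and $u_j^+$ lie in $B(u_j^0,P^{-3})$. Also $|a_jg_j|\le2\omega_\nu(u_j^0)^2$ and $S^+\le2P^6$. By (15) and Lemma C.1, this term has absolute value at most
$$2\eta\sum_j|a_j^+g_j^+|\,\omega_\nu(u_j^0)^2L_v(u_j^0)L_r(u_j^0)\le4P^{-6}\eta\|v\|_\nu\|r\|_\nu .$$

It remains to deduce (16). Taking $v=r$ gives $\langle r,f_{t+1}-f_t\rangle\ge\frac32\eta\|r\|_\nu^2$. Since $\|v\|_\nu^2\le2P^6\|v\|^2$ for all $v$, we also have $\|f_{t+1}-f_t\|\le5\eta P^3\|r\|_\nu$. Both parts of (16) now follow from $\eta\le P^{-10}$. ∎

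**Lemma C.4 (Time to halve the residual).** *Assume $(\mathrm H_T)$. Let $t_0<t_1\le T$ and $b>0$, and suppose that $b/2\le\|r_t\|\le b$ for $t_0\le t<t_1$. Then $D:=\eta(t_1-t_0)$ satisfies $Db\le16P^3$.*

*Proof.* All sums are over $t_0\le t<t_1$. For a sequence $(F_t)$, summation by parts gives
$$\Sigma(F):=\sum_t\langle\nu_{t+1}-\nu_t,F_{t+1}-F_{t_0}\rangle=\sum_t\langle\nu_{t_1}-\nu_t,F_{t+1}-F_t\rangle .$$
For $F_t=\nabla Z(\nu_t)$, convexity and the first form give
$$\Sigma(\nabla Z)\ge Z(\nu_{t_1})-Z(\nu_{t_0})-\langle\nabla Z(\nu_{t_0}),\nu_{t_1}-\nu_{t_0}\rangle\ge0 .$$
For $F_t=f_t$, the first form and (16) give
$$\Sigma(f)=\langle\nu_{t_1}-\nu_{t_0},r_{t_0}\rangle-2\eta\sum_t\langle r_t,r_{t+1}\rangle\le2P^3b-Db^2/4 .$$

We compare the two using the second form. Let $E=\eta\sum_t\|r_t\|_{\nu_t}$. By Cauchy–Schwarz and (16), $E^2\le Db^2/2$.

In one step, the vector $(\sqrt{\mu_k(\nu_t)})_k$ moves by at most $2\eta\|r_t\|_{\nu_t}$. So its values at times $t$ and $t_1$ are within distance $2E$. With $z_k=sh_{\nu_{t_1}-\nu_t}(u_j^0)$, this says that
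$$\sum_k\mu_k(\nu_t)\big(e^{z_k/2}-1\big)^2\le4E^2 .$$
We have $|z_k|\le2P^3$, and $|z|\le(2+|z|)\,|e^{z/2}-1|$ for all real $z$. Therefore $\|\nu_{t_1}-\nu_t\|_{\nu_t}\le8P^3E$.

Lemma C.3, applied with $v=\nu_{t_1}-\nu_t$, now gives
$$|\Sigma(f)-\Sigma(\nabla Z)|\le O(P^{-4})\cdot8P^3E^2\le Db^2/8 .$$
Combining the three estimates yields $0\le2P^3b-Db^2/8$. ∎

### C.2 Proof of Theorem 3.1

**The induction.** Assume $(\mathrm H_T)$. By (16), the residual norm is nonincreasing up to time $T+1$. Group the times $t<T$ with $\|r_t\|>\lambda$ according to the dyadic interval containing $\|r_t\|$. There are $O(\log(1/\lambda))=O(P\log P)$ groups. By Lemma C.4, each contributes at most $16P^3$ to $\ell_T$.

By (16) and Lemma C.1, $\|r_{t+1}\|\le(1-\eta\lambda)\|r_t\|$. So the times with $\|r_t\|\le\lambda$ contribute at most $1$ in total. Hence
$$\ell_{T+1}\le\ell_T+2\eta=O(P^4\log P)\le P^5,$$
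which proves $(\mathrm H_{T+1})$. All the lemmas therefore hold at all times.

**Part (a).** Monotonicity is (16). Apply Lemma C.4 to the dyadic groups of times before $t$. Each has upper endpoint $b\ge\|r_t\|$, and summing the geometric series gives $\eta t\|r_t\|\le32P^3\le P^4$. Each parameter changes by at most $P^6\eta\|r_t\|$ in step $t$, and $\ell_\infty\le P^5$. So the parameters converge, and the limit interpolates.

**Part (b).** We may assume $S_t\ge1$. Put $\Lambda=\log(S_t/\beta)$, so that $\Lambda\ge\log(1/\beta)\ge2$. By Lemma C.2,
$$sh_{\nu_t}(u_j(t))\ge\log(m_k/\pi_k)-1 .$$
Multiply by $m_k$ and sum over $k$. The log-sum inequality and $\sum_k\pi_k\le\beta$ give
$$S_t(\Lambda-1)\le\langle\nu_t,f_t\rangle\le R(f_t)\,\|\nu_t\|_* .$$
On the other hand, (14) and $Z(\nu_t)\le2S_t$ give $\|\nu_t\|_*\le\Lambda+6d\log P+3$. Therefore
$$S_t\le R(f_t)\Big(1+\frac{6d\log P+4}{\Lambda-1}\Big)\le R(f_t)\Big(1+\frac{14\,d\log P}{\log(1/\beta)}\Big).$$
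As $t\to\infty$, we have $R(f_t)\to R^*\ge1$, which gives the upper bound on $S_\infty$. The lower bound holds because the limit interpolates. ∎
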